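# The Worst-Case Efficiency of Fixed-Parameter Fast-CSMA over General Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** A Carrier Sense Multiple Access (CSMA) algorithm that runs to steady state can support any interior point of the capacity region of any conflict graph with one fixed vector of backoff rates, but it may mix very slowly. The Fast-CSMA (FCSMA) algorithm of Li and Eryilmaz replaces mixing by absorption: in each slot the links race with independent timers, and the winners keep the channel. FCSMA is optimal in fully connected networks. We ask whether, with the right parameters, absorption can also match mixing on other graphs.

We show that it can fall short by almost the largest possible factor. We assume ideal carrier sensing and allow every link an arbitrary continuous backoff distribution, designed with full knowledge of the graph and the demands. For non-fading channels, the best policy that switches among $D\le N$ such designs supports, on the worst graph with $N$ links, a fraction $DN^{-1+o(1)}$ of the maximal satisfiable region. A single design therefore has the same worst-case exponent as serving one link at a time. The converse follows from a structural result. For every $\epsilon>0$, all large $N$ and all $k\le N$, there is a $k$-colorable graph on which every race, with high probability, serves at most $N^\epsilon$ links outside a fixed set of at most $N^{1+\epsilon}/k$ links.

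## I. Introduction

Real-time flows in wireless networks must have a prescribed fraction of their packets delivered within short deadlines [2]. CSMA is an attractive way to schedule them, since a link only needs to sense its neighbors. Jiang and Walrand [3] showed that this simplicity costs no throughput: on every conflict graph, every interior point of the capacity region is supported in steady state by some fixed vector of backoff rates. A slotted algorithm with the same stationary distribution is given in [4]. However, reaching the steady state may take far longer than a deadline.

To avoid this wait, Li and Eryilmaz [1] proposed FCSMA, which starts every slot from the empty schedule and never releases the channel within the slot. They proved it optimal for fully connected networks. On a general graph, the same rule is a random greedy independent set process, which we call a *race*. Tuning a race can be very effective. For example, independent timers can coordinate an entire connected bipartite network (Section IV). This raises the question of whether races satisfy an analogue of the Jiang–Walrand theorem, even an approximate one.

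Earlier negative results do not settle this question. Slotted contention without link-by-link tuning is studied in [5], [6]. Maximal scheduling and longest-queue-first scheduling can be very inefficient [7], [8], but these results concern adversarial or prescribed priorities. The hardness results of [9] restrict computation, whereas our timers may be computed offline at unlimited cost and can encode a maximum independent set. The closest result we know is due to Kučera [10]. He showed that greedy coloring in a *uniformly* random order can use nearly $N/\log_2N$ colors on an $N^\epsilon$-colorable graph. We also use the standard device of hiding a coloring in a random graph, but our graph must defeat all timer distributions at once, including those chosen after the graph and its coloring are revealed. To our knowledge, no polynomial loss was known for optimally tuned races.

Our contributions are as follows:

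- In Section III-A, we show that switching among $D$ races supports a fraction $D/(64N\ln N)$ of the non-fading satisfiable region of every graph.
- In Theorem 1, we construct $k$-colorable graphs on which every race serves, up to factors $N^\epsilon$, only a fixed set of the size of one color class and one further link per slot.
- In Theorem 2, we conclude that the worst-case efficiency of $D$ races over non-fading channels is $DN^{-1+o(1)}$.
- In Section IV, we compare races with other policies on three examples.

## II. System Model

We consider a set $V$ of $N\ge2$ links with conflict graph $G$. A *schedule* is an independent set of $G$, and $G$ is *$k$-colorable* if $V$ is a union of $k$ schedules. Unless stated otherwise, we use the non-fading special case of the traffic model of [1]. One packet arrives at each link in each slot, a scheduled link serves one packet, and unserved packets are dropped at the end of the slot.

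If link $l$ may drop a fraction $\rho_l$ of its packets, its *demand* is $x_l=1-\rho_l$. The closed maximal satisfiable region $\Lambda(G)$ is the convex hull of the indicator vectors of the schedules.

**Definition 1 (Race).** Each link $l$ independently draws a timer $T_l\in[0,\infty]$ from its own distribution, which has no atoms in $[0,\infty)$. If $T_l<\infty$, the link starts transmitting at time $T_l$ unless a conflicting link has already started. A link that starts keeps the channel for the rest of the slot. We denote the set of links that start by $S$.

*Remarks:* (1) Sensing is instantaneous, as in [1]. We do not charge for the time spent in backoff, which only strengthens the converse.

(2) Given the virtual queue lengths $X_l$, FCSMA uses exponential timers with rates $f(X_l)^{\min\{C_l,A_l\}}$, where $C_l$ and $A_l$ are the channel state and arrivals of link $l$. If these are independent across links, so are the timers. Thus FCSMA at a given queue state is a race even under fading.

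**Definition 2 (Efficiency).** A *$D$-race policy* has a fixed list of at most $D$ races. In each slot it selects one of them, using the slot number, common randomness or the past, and runs it with fresh timers. The service rate of link $l$ is
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TP(l\in S[t]).$$
Let $\gamma(G,D)$ be the supremum of all $\gamma$ such that, for every $\mathbf x\in\Lambda(G)$, some $D$-race policy serves each link $l$ at rate at least $\gamma x_l$. Let $\gamma(N,D)$ be the minimum of $\gamma(G,D)$ over all graphs with $N$ links.

The races may depend on $G$ and $\mathbf x$ in any way. The case $D=1$ corresponds to the fixed parameters of [3].

## III. Efficiency of FCSMA over General Conflict Graphs

We first give a guarantee that holds on every graph. We then show that its exponent cannot be improved.

### A. An Achievable Fraction

**Lemma 1.** For every $G$ and $1\le D\le N$, we have $\gamma(G,D)\ge D/(64N\ln N)$. Moreover, $\gamma(G,1)\ge1/N$.

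*Proof:* Fix $\mathbf x\in\Lambda(G)$ and ignore links with zero demand. Suppose the links of a set $W$ use exponential timers with rates $x_l$, and the others stay silent. Then $l\in W$ starts first with probability $x_l/\sum_{z\in W}x_z$. Taking $W=V$ settles the case $D=1$.

For $D\ge2$, let $W=\{l:x_l<16\ln N/(D-1)\}$. Its total demand is at most $32N\ln N/D$. Running the above race in half of the slots serves each $l\in W$ at rate at least $x_lD/(64N\ln N)$.

Next, draw $D-1$ independent schedules from a distribution with mean $\mathbf x$. By the Chernoff bound, a link $l\notin W$ lies in fewer than $(D-1)x_l/2$ of them with probability at most $\exp(-(D-1)x_l/8)\le N^{-2}$. Fix an outcome in which this happens to no link outside $W$. Each schedule is realized by a race in which all other links are silent. Using these races equally often in the remaining slots serves each $l\notin W$ at rate at least $x_l/4$. ∎

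### B. Networks That Defeat Every Race

The policy in Lemma 1 makes no use of the ability of carrier sensing to coordinate many links. The next theorem shows that on some graphs this ability is nearly absent.

**Theorem 1.** For every $\epsilon>0$ there exist $N_0$ and $\eta>0$ such that, for all $N\ge N_0$ and $1\le k\le N$, some $k$-colorable graph with $N$ links has the following properties.

(a) For every race there is a set $Y\subseteq V$ with
$$|Y|\le \frac{N^{1+\epsilon}}{k},\qquad P\big(|S\setminus Y|>N^\epsilon\big)\le\frac1N. \tag{1}$$

(b) If the race has exponential timers with positive rates $\nu_l$, then $Y$ can be chosen so that (1) also holds for every exponential race whose positive rates $\nu_l'$ satisfy
$$\max_l(\nu_l'/\nu_l)\le N^\eta\min_l(\nu_l'/\nu_l).$$

*Proof:* The proof is given in the Appendix. ∎

*Remarks:* (1) A set $Y$ of size $N/k$ cannot be avoided, since a race can always serve one color class.

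(2) Part (a) applies to FCSMA under any independent fading, at every queue state and for every function $f$. The set $Y$ depends on the queue state.

(3) By part (b), an adaptive algorithm whose normalized rates converge to positive limits is eventually subject to the same bound as a single race.

### C. Worst-Case Efficiency

**Theorem 2.** For every $\epsilon>0$, all sufficiently large $N$, and all $1\le D\le N$,
$$\frac{1}{64\ln N}\cdot\frac DN\ \le\ \gamma(N,D)\ \le\ N^\epsilon\cdot\frac DN .$$

*Proof:* The lower bound is Lemma 1. For the upper bound, let $k=\lceil2DN^{\epsilon/3}\rceil$. If $k>N$, the claim follows from $\gamma(N,D)\le1$.

Otherwise, take the graph of Theorem 1 with parameters $\epsilon/3$ and $k$. The demand $x_l=1/k$ is satisfiable. For any $D$ races, the union of their sets $Y$ has at most $N/2$ links. By (1), the expected number of other links served in any slot is at most $N^{\epsilon/3}+1$. Hence one of these links has service rate at most $4N^{\epsilon/3-1}$, and
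$$\gamma(N,D)\le4kN^{\epsilon/3-1}\le12DN^{2\epsilon/3-1}\le DN^{\epsilon-1}.\qquad∎$$

*Remark:* Queue-driven FCSMA can use an unbounded number of races, so Theorem 2 does not say that it is unstable. The theorem says that a constant efficiency on these graphs requires switching among $N^{1-o(1)}$ different parameter settings.

## IV. Examples

In a fully connected network, exponential timers with rates $x_l$ serve link $l$ with probability $x_l/\sum_zx_z\ge x_l$. Thus $\gamma(G,1)=1$, in agreement with [1].

Next, consider a connected bipartite network. Choose two conflicting links and give them identically distributed timers in a first time interval. List the other links so that each conflicts with an earlier one, and put their timers in successive disjoint intervals. By induction, exactly the links on the side of the first winner start. Every link is therefore served with probability $1/2$. In contrast, identical timers serve the center of a star with probability only $1/N$.

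Finally, take the graph of Theorem 1 with $k=\lceil\sqrt N\rceil$. A frame of $k$ slots serves every link at rate $1/k$. By [3], steady-state CSMA with fixed parameters achieves any smaller common rate. Under every race, however, all but $N^{1/2+\epsilon}$ of the links share at most $N^\epsilon+1$ transmissions per slot on average. Even with $kN^{-2\epsilon}$ races, the same is true of all but $N^{1-\epsilon}$ links.

## V. Conclusions

We determined the worst-case efficiency of absorption-based carrier sensing over non-fading channels, up to a factor $N^{o(1)}$, as a function of the number of parameter settings. One setting is enough for steady-state CSMA, while races need $N^{1-o(1)}$ settings for a constant efficiency. The graphs we construct are dense and non-geometric, and $N_0$ is very large. Whether a single race loses an unbounded factor on graphs of bounded chromatic number remains open.

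## Appendix: Proof of Theorem 1

We hide $k$ schedules in a graph where few other pairs of links are compatible. A large schedule must then consist almost entirely of one color. We show that the openings of a race that lead to such a schedule are, with high probability, covered by a short list. Each item on the list specifies a color and some links of other colors, and these confine the schedule to a small set.

Two techniques are borrowed. Conditioning on a maximal core and repeatedly removing the sets containing it comes from [11], [12]. The moment estimate in Lemma 4 follows the method of [13].

### A. The Graph

Assume $\epsilon\le1$, fix an integer $h\ge10/\epsilon$, and set
$$\sigma_0=h,\quad \sigma_{p+1}=2h^2\sigma_p^2,\quad L=12\sigma_h,\quad \eta=\frac1{2L},\quad n=N^{2/L}.$$
All asymptotic notation refers to $N\to\infty$, with constants depending only on $\epsilon$.

Partition $V$ into color classes $V_1,\dots,V_k$ of size at most $m=\lceil N/k\rceil$. Let $R$ be a random graph on $V$ in which each pair is an edge independently with probability $1/n$. Two links *conflict* if they have different colors and are not adjacent in $R$. The resulting conflict graph is $k$-colorable.

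For a set or tuple $K$ of links, let $\Gamma(K)$ be the set of links adjacent in $R$ to every member of $K$, with $\Gamma(\emptyset)=V$. For a function $w$ on $V$, write $w(W)=\sum_{z\in W}w(z)$.

**Lemma 2.** With probability $1-o(1)$, the graph $R$ has no clique of size $L+2$, and
$$|V_i\cap\Gamma(K)|\le n\max\{1,mn^{-|K|}\}\quad\text{for all } i \text{ and all } |K|\le L. \tag{2}$$

*Proof:* The expected number of such cliques is at most $N^{L+2}n^{-(L+2)(L+1)/2}=n^{-(L+2)/2}$. The left side of (2) is binomial with mean at most $mn^{-|K|}$. By the Chernoff bound, it violates (2) with probability at most $(e/n)^n$. There are at most $(N+1)^{L+1}$ pairs $(i,K)$. ∎

The next two lemmas describe properties of a fixed outcome of $R$. The random tuples in them are defined on a separate probability space, and their laws may depend on $R$.

A random tuple $\mathbf u=(u_j)_{j\in J}$ of distinct links is *diffuse* if
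$$P(\mathbf u_I=\alpha)\le n^{-|I|-\eta}\quad\text{for all nonempty } I\subseteq J \text{ and all } \alpha .$$
We first show that a diffuse tuple cannot block all of a large set of competitors.

**Lemma 3.** With probability $1-o(1)$, the graph $R$ has the following property. For every $0\le d\le L$, every diffuse $d$-tuple $\mathbf u$, and every $w:V\to[0,1]$ with $w(V)\ge n^{d+1}$,
$$P\big(w(\Gamma(\mathbf u))<\sqrt n\big)\le n^{-\eta/2}.$$

*Proof:* The case $d=0$ is trivial. For $d\ge1$, let $q=\lceil n^{d+1/4}\rceil$ and $\mu=qn^{-d}$. Given a list $\mathbf a^1,\dots,\mathbf a^q$ of $d$-tuples, each with distinct entries, define
$$\Delta=\sum_{(i,i'):\ \mathbf a^i\cap\mathbf a^{i'}\ne\emptyset}n^{-|\mathbf a^i\cup\mathbf a^{i'}|},$$
where the terms $i=i'$ are included. Call the list *balanced* if $\Delta\le\mu^2n^{-\eta/4}$.

For a link $z$ not appearing in the list, Janson's inequality [14] states that $z\notin\bigcup_i\Gamma(\mathbf a^i)$ with probability at most $\exp(-\mu^2/(2\Delta))$. These events are independent for different $z$. Thus the probability that some balanced list misses $q$ such links is at most
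$$N^{(d+1)q}\exp(-qn^{\eta/4}/2)=o(1).$$
We may therefore assume that, for every balanced list, at most $(d+1)q$ links lie outside $\bigcup_i\Gamma(\mathbf a^i)$.

Suppose the conclusion fails for some $\mathbf u$ and $w$. Draw $q$ independent tuples from the law of $\mathbf u$ conditioned on $w(\Gamma(\mathbf u))<\sqrt n$. By diffuseness, two of them share exactly $p\ge1$ links with probability $O(n^{-p-\eta/2})$. Since $\mu\ge n^{1/4}$,
$$\mathbb E[\Delta]\le\mu+O(\mu^2n^{-\eta/2})\le\mu^2n^{-\eta/4}.$$
Hence some outcome is a balanced list. For that list,
$$n^{d+1}\le w(V)\le(d+1)q+q\sqrt n=O(n^{d+3/4}),$$
which is a contradiction. ∎

Next, we bound the number of values that a diffuse tuple can typically take in a product set. Each required edge of $R$ saves a factor $n$, and each repetition of an unpredictable color saves a further factor.

**Lemma 4.** With probability $1-o(1)$, the graph $R$ has the following property. Let $J$ be a set of at most $L$ positions, partitioned into nonempty blocks $B$, each with an integer $0\le\kappa_B\le L$. Let $\beta$ be the number of unordered pairs of positions in different blocks. Let $\mathbf u=(u_j)_{j\in J}$ be diffuse, and let $M_j$, $j\in J$, be disjoint nonempty sets of links. Assume that:

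(i) entries in a block $B$ have a common color $c_B$, and entries in different blocks are adjacent in $R$;

(ii) if $\kappa_B>0$, then $P(\mathbf u_I=\alpha,\ c_B=i)\le n^{-|I|-\kappa_B-\eta}$ for all $\alpha$, all $i$, and all $I\subseteq J\setminus B$, including $I=\emptyset$;

(iii) $P(u_j=z)\le2/|M_j|$ for all $j\in J$ and $z\in M_j$.

Then there is $\mathcal F\subseteq\prod_jM_j$ such that $P\big(\mathbf u\in(\prod_jM_j)\setminus\mathcal F\big)=O(n^{-\eta/2})$ and
$$|\mathcal F|\le n^{|J|-\beta-\sum_B\kappa_B(|B|-1)}\prod_j|M_j|. \tag{3}$$

*Proof:* Number the positions so that $|M_1|\le|M_2|\le\cdots$. For a position $j$ in block $B$, let $I_j=\{1,\dots,j-1\}\setminus B$. Let $g_j=\kappa_B$ if $B$ contains a position smaller than $j$, and $g_j=0$ otherwise. Define
$$F_0=1,\qquad \xi_j=F_{j-1}n^{-|I_j|-g_j},\qquad F_j=n\xi_j|M_j|.$$
Then $F_{|J|}$ is the right side of (3). Starting from the family $\mathcal F_0$ consisting of the empty tuple, we construct $\mathcal F_j\subseteq M_1\times\dots\times M_j$ with $|\mathcal F_j|\le F_j$.

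*Construction at step $j$.* For $I\subseteq I_j$, the *$I$-trace* of a tuple $\mathbf a$ consists of $\mathbf a_I$ and, if $g_j>0$, the color of its first entry in $B$. A trace is *crowded* if more than $F_{j-1}n^{-|I|-g_j}$ members of $\mathcal F_{j-1}$ have it. For each $I$ there are fewer than $n^{|I|+g_j}$ crowded traces. In particular, there are none when $I=\emptyset$ and $g_j=0$.

Let $z\notin M_1\cup\dots\cup M_{j-1}$. A tuple $\mathbf a\in\mathcal F_{j-1}$ is *eligible* for $z$ if it has no crowded trace and, when $g_j>0$, its first entry in $B$ has the color of $z$. We say that $z$ *extends* an eligible tuple $\mathbf a$ if $z\in\Gamma(\mathbf a_{I_j})$. Let $Z_z$ be the number of tuples that $z$ extends, and call $z$ *bad* if $Z_z>n\xi_j$.

Let $\mathcal F_j$ consist of all $(\mathbf a,z)$ such that $z\in M_j$ is not bad and extends $\mathbf a$. Then $|\mathcal F_j|\le F_j$.

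*Few links are bad.* Fix $j$, the blocks, the integers $\kappa_B$, and sets $M_1,\dots,M_{j-1}$ of size at most $y$, where $1\le y\le N$. Condition on the edges of $R$ inside the union of these sets. This determines $\mathcal F_{j-1}$ and makes the variables $Z_z$ independent.

Let $p=\lfloor n^\eta\rfloor$ and expand $\mathbb E[Z_z^p]$ as a sum over sequences of $p$ eligible tuples. Each distinct link occurring at a position of $I_j$ contributes a factor $1/n$. Given the first $i<p$ tuples, classify the next one by the set $I\subseteq I_j$ of positions where it repeats an earlier link. The sets $M_1,\dots,M_{j-1}$ are disjoint, so there are at most $i^{|I|}$ choices for the repeated entries. Each choice is matched by at most $F_{j-1}n^{-|I|-g_j}$ eligible tuples. Summing over the next tuple therefore contributes a factor of at most
$$\sum_{I\subseteq I_j}i^{|I|}F_{j-1}n^{-|I|-g_j}\,n^{-(|I_j|-|I|)}=(1+i)^{|I_j|}\xi_j\le p^L\xi_j\le\sqrt n\,\xi_j .$$
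Thus $\mathbb E[Z_z^p]\le(\sqrt n\,\xi_j)^p$. By Markov's inequality, $z$ is bad with probability at most $n^{-p/2}$.

Put $y'=\lceil yn^{-\eta/2}\rceil\le y$. The probability that some choice of the fixed data has at least $y'$ bad links is at most
$$O(1)\,(N+1)^{Ly}N^{y'}n^{-py'/2}\le n^{-y(n^{\eta/2}/4-O(1))}.$$
The sum over $y$ is $o(1)$. Because the sets are ordered by size, we can take $y=|M_j|$. So with probability $1-o(1)$, for all choices of the data, at most $|M_j|n^{-\eta/2}$ links are bad at step $j$.

*Conclusion.* By (iii), $u_j$ is a bad member of $M_j$ with probability at most $2n^{-\eta/2}$. By diffuseness and (ii), $\mathbf u$ has a crowded trace at step $j$ with probability at most $2^Ln^{-\eta}$. If $\mathbf u\in\prod_jM_j$ and none of these events occurs, then (i) and induction give $(u_1,\dots,u_j)\in\mathcal F_j$ for every $j$. Take $\mathcal F=\mathcal F_{|J|}$. ∎

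From now on, fix a graph $R$ with the properties in Lemmas 2–4, and fix a race. All remaining probabilities refer to its timers.

### B. Openings of a Race

Let $u_1,u_2,\dots$ be the links of $S$ in the order in which they start. A *pattern* is a partition of $\{1,\dots,s\}$, where $s\le L$, such that the block $B_*$ containing $s$ has size $L/h$. A sequence of $s$ distinct links has this pattern if two entries have the same color exactly when their positions share a block.

For a set $\mathcal U$ of such sequences, we also write $\mathcal U$ for the event that $|S|\ge s$ and $(u_1,\dots,u_s)\in\mathcal U$. A pair $(i,K)$ *covers* a sequence if its block $B_*$ has color $i$ and every link of $K$ occurs in it outside $B_*$.

**Lemma 5.** Let $\mathcal U$ be a set of sequences with a common pattern, and suppose $P(\mathcal U)\ge N^{-2}$. Then some pair $(i,K)$ covers a subset of $\mathcal U$ of probability at least $n^{-|K|-3L/h-1}P(\mathcal U)$.

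*Proof:* We proceed in five steps.

*Step 1: Classifying the blocks.* The intervals $[L/\sigma_{p+1},L/\sigma_p)$, $0\le p<h$, are disjoint. Choose $p$ so that the blocks with sizes in the $p$-th interval have total size at most $L/h$. Call these blocks *medium*. Call the blocks of size less than $L/\sigma_{p+1}$ *small*, and those of size at least $L/\sigma_p$ *large*.

Let $r=L/(h\sigma_p)$, which is an integer. There are at most $\sigma_p$ large blocks, each has at least $r$ positions, and $B_*$ is one of them. Set $\kappa_B=|B|$ for medium blocks and $\kappa_B=r$ for large blocks. Since $r^2=2L^2/\sigma_{p+1}$, we have
$$\sum_{B\text{ not small}}\kappa_B\le\frac{2L}h,\qquad \sum_{B\text{ small}}\binom{|B|}2\le\frac{r^2}4,\qquad r^2\ge24L. \tag{4}$$

*Step 2: Conditioning.* We use two kinds of *features* of a sequence. The link $u_j$ at a position has weight $1+\eta$. The color $c_B$ of a medium or large block has weight $\kappa_B+\eta$. Let $\theta(\Phi)$ be the total weight of a set $\Phi$ of features. There are at most $2L$ features, so $\theta(\Phi)$ exceeds the number of link features in $\Phi$ by at most $2L/h+1$.

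Choose an inclusion-maximal set $\Phi$ for which some assignment $\phi$ of values satisfies
$$P(\mathcal U,\ \Phi=\phi)\ge n^{-\theta(\Phi)}P(\mathcal U).$$
Such a set exists because the empty set qualifies. Call position $j$ *fixed* if the feature $u_j$ belongs to $\Phi$.

Suppose $c_{B_*}\in\Phi$. Let $i$ be its value, and let $K$ consist of the links at the fixed positions outside $B_*$. Then $\theta(\Phi)\le|K|+3L/h+1$, and the lemma follows.

It remains to rule out $c_{B_*}\notin\Phi$. Assume this case, let $E=\mathcal U\cap\{\Phi=\phi\}$, and let $Q=P(\,\cdot\mid E)$. Since $N^{-2}=n^{-L}$ and $\theta(\Phi)\le2L$,
$$P(E)\ge n^{-3L}. \tag{5}$$
By maximality, every nonempty set $\Psi$ of features disjoint from $\Phi$ satisfies
$$Q(\Psi=\psi)\le n^{-\theta(\Psi)}\quad\text{for all }\psi. \tag{6}$$

Call a medium or large block *frozen* if its color belongs to $\Phi$, and *free* otherwise. A free block has no fixed position, since its color would then be constant under $Q$, contrary to (6).

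The block $B_*$ is free and large. Let $s'$ be the smallest integer such that some free large block has $r$ positions in $\{1,\dots,s'\}$. Let $J$ be the set of positions up to $s'$ that are not fixed, and put $b_B=|B\cap J|$. Every free block has $b_B\le\kappa_B$, and one free block has $b_B=\kappa_B=r$. By (6), the tuple $\mathbf u_J$ and its subtuples are diffuse under $Q$.

*Step 3: The links in $J$ have early timers.* For $j\in J$, define a set $U_j$ of links and a set $H_j$ of positions as follows.

- If the block of $j$ is not frozen, let $U_j$ be the set of links that conflict with no link at a fixed position. Let $H_j=\{j'\in J:j'<j\}$.
- If the block of $j$ is frozen, restrict this $U_j$ to the color of that block, and remove the positions of that block from this $H_j$.

Put $d_j=|H_j|$. Note that $U_j$ is deterministic and that $u_j\in U_j$ on $E$.

On $E$, a link $z\in U_j\cap\Gamma(\mathbf u_{H_j})$ conflicts with none of $u_1,\dots,u_{j-1}$. If $T_z<T_{u_j}$, then $z$ starts before $u_j$, so it is one of these links. Hence
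$$\big|\{z\in U_j\cap\Gamma(\mathbf u_{H_j}):T_z<T_{u_j}\}\big|<L\quad\text{on }E. \tag{7}$$

The function $t\mapsto\sum_{z\in U_j}P(T_z<t)$ is continuous on $[0,\infty]$ and vanishes at $0$. Let $t_j\in[0,\infty]$ be the largest point at which it is at most $n^{d_j+1}$. Define $w_j(z)=P(T_z<t_j)$ for $z\in U_j$, and $w_j(z)=0$ otherwise. Thus $w_j(V)\le n^{d_j+1}$.

We claim that $Q(T_{u_j}\ge t_j)=o(1)$. This is trivial if $t_j=\infty$. Otherwise $w_j(V)=n^{d_j+1}$, and Lemma 3 gives $w_j(\Gamma(\mathbf u_{H_j}))\ge\sqrt n$ except with $Q$-probability at most $n^{-\eta/2}$.

Now fix a $d_j$-tuple $\mathbf a$ with $w_j(\Gamma(\mathbf a))\ge\sqrt n$. Under $P$ the timers are independent. By the Chernoff bound, the probability that fewer than $L$ links of $U_j\cap\Gamma(\mathbf a)$ have timers below $t_j$ is at most $\exp(-\sqrt n/8)$. A union bound over $\mathbf a$, together with (5) and (7), yields
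$$Q(T_{u_j}\ge t_j)\le n^{-\eta/2}+n^{3L}N^L\exp(-\sqrt n/8)=o(1).$$
Consequently, the event $E'=E\cap\{T_{u_j}<t_j\text{ for all }j\in J\}$ has $Q(E')=1-o(1)$. Independence of the timers also gives, for every $\mathbf a$,
$$P(E',\ \mathbf u_J=\mathbf a)\le\prod_{j\in J}w_j(a_j). \tag{8}$$

*Step 4: Passing to a product set.* For each $j\in J$, discard the links $z$ with $w_j(z)<n^{-4L}$ or $Q(u_j=z)<n^{-4L}$. We have $P(E',u_j=z)\le w_j(z)$. So by (5), the $Q$-probability that $E'$ occurs and $u_j$ is discarded is at most $Nn^{-L}+Nn^{-4L}=o(1)$.

Divide the remaining links into $O(\ln^2n)$ groups, on each of which both $w_j(z)$ and $Q(u_j=z)$ vary by a factor of at most $2$. Some choice of one group for each $j$ captures a part of $E'$ of $Q$-probability $n^{-o(1)}$.

To make the groups disjoint, give every link an independent uniform label in $J$. The entries of $\mathbf u_J$ are distinct, so with probability $|J|^{-|J|}$ each $u_j$ receives label $j$. Fix a labeling that retains at least this fraction of the captured probability. Let $M_j$ consist of the links with label $j$ in the group chosen for $j$. These sets are disjoint, and
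$$Q\Big(E',\ \mathbf u_J\in\prod_jM_j\Big)\ge n^{-o(1)}. \tag{9}$$
Moreover, for $z\in M_j$,
$$Q(u_j=z)\le\frac2{|M_j|},\qquad w_j(z)\le\frac{2n^{d_j+1}}{|M_j|}. \tag{10}$$

*Step 5: Counting.* Apply Lemma 4 to $\mathbf u_J$ under $Q$, with the nonempty sets $B\cap J$ as blocks. Use the integer $\kappa_B$ for free blocks, and $0$ for small and frozen blocks. Assumption (i) holds because the entries belong to a schedule. Assumptions (ii) and (iii) follow from (6) and (10).

By (9), the resulting family satisfies $Q(E',\mathbf u_J\in\mathcal F)\ge n^{-o(1)}$. Hence, by (5),
$$P(E',\ \mathbf u_J\in\mathcal F)\ge n^{-3L-o(1)}. \tag{11}$$

On the other hand, the definition of $H_j$ gives
$$\sum_{j\in J}d_j=\beta+\sum_{B\text{ small or free}}\binom{b_B}2 .$$
Combining (3), (8) and (10), the left side of (11) is at most $2^Ln^\zeta$, where
$$\zeta=2L+\sum_{B\text{ small}}\binom{b_B}2+\sum_{B\text{ free},\ b_B\ge1}\left[\binom{b_B}2-\kappa_B(b_B-1)\right].$$
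Since $b_B\le\kappa_B$, each bracket is at most $-\binom{b_B}2$, and one of them equals $-\binom r2$. By (4) and $r\le L$,
$$\zeta\le2L+\frac{r^2}4-\frac{r(r-1)}2\le2L-6L+\frac L2=-\frac{7L}2 .$$
This contradicts (11) for large $N$. ∎

### C. Completion of the Proof

Call a pattern of length $s$ *admissible* if $mn^{-(s-L/h)}>1$. There are $O(1)$ patterns.

For each admissible pattern, begin with the set $\mathcal U$ of all its sequences. As long as $P(\mathcal U)\ge N^{-2}$, record a pair $(i,K)$ given by Lemma 5 and delete the sequences that it covers. The procedure ends because $\mathcal U$ is finite. Call the sequences that remain *exceptional*. Over all admissible patterns, they have total probability $O(N^{-2})$.

Let $Y$ be the union of the sets $V_i\cap\Gamma(K)$ over all recorded pairs.

*The size of $Y$.* Fix an admissible pattern, and let $f_1,f_2,\dots$ be the fractions of the current probability $P(\mathcal U)$ deleted in the successive steps. The probability before the last step is still at least $N^{-2}$. Since $1-f\le\exp(-f)$, it follows that $\sum_pf_p\le2\ln N+1$.

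The pair recorded in step $p$ has $|K|\le s-L/h$. Admissibility, (2) and Lemma 5 therefore give
$$|V_i\cap\Gamma(K)|\le mn^{1-|K|}\le mn^{3L/h+2}f_p .$$
Since $m\le2N/k$ and $6/h+4/L<\epsilon$, we obtain, for large $N$,
$$|Y|=O\big(mN^{6/h+4/L}\ln N\big)\le N^{1+\epsilon}/k .$$

*The links served outside $Y$.* Links of different colors in $S$ are adjacent in $R$. By Lemma 2, $S$ thus contains at most $L+1$ colors. If each color has at most $n$ links in $S$, then $|S|\le(L+1)n\le N^\epsilon$.

Otherwise, some color $i$ has more than $n$ links in $S$. Put $K_0=S\setminus V_i$. Every $K\subseteq K_0$ satisfies $S\cap V_i\subseteq\Gamma(K)$. So (2) forces $mn^{-|K|}>1$ whenever $K\subseteq K_0$ and $|K|\le L/2$. As $m\le n^{L/2}$, this gives
$$|K_0|<L/2,\qquad mn^{-|K_0|}>1 .$$
The sequence $u_1,u_2,\dots$, stopped at its $(L/h)$-th link of color $i$, therefore has length at most $L$ and an admissible pattern. Unless it is exceptional, it is covered by a recorded pair $(i,K)$ with $K\subseteq K_0$. In that case $S\cap V_i\subseteq Y$, and $|S\setminus Y|<L/2$.

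We have shown that $|S\setminus Y|>N^\epsilon$ only if the race opens with an exceptional sequence. This has probability $O(N^{-2})$, which proves (a).

For (b), note that the last implication holds for every ordering of every schedule. With exponential timers, a feasible opening $(a_1,\dots,a_s)$ has probability
$$\prod_{j=1}^s\frac{\nu_{a_j}}{\sum_{z\in W_j}\nu_z},$$
where $W_j$ consists of the links other than $a_1,\dots,a_{j-1}$ that conflict with none of them. Replacing $\nu$ by $\nu'$ multiplies this probability by at most $N^{\eta L}=\sqrt N$. The exceptional sequences then have total probability $O(N^{-3/2})$, which is at most $1/N$ for large $N$. ∎
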